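\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ih}{\hat{\mathcal{I}}}
\newcommand{\Um}{U_{\min}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\sym}{\mathbb{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bEx}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
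\DeclareMathOperator{\gtr}{tr}
\DeclareMathOperator{\gvec}{\mathsf{vec}}
\DeclareMathOperator{\cov}{\mathsf{Cov}}
\DeclareMathOperator{\MMSE}{\mathsf{MMSE}}
\allowdisplaybreaks

\title{Computing the Information-Theoretic Limits of the\\ Matrix Tensor Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mutual information in the matrix tensor product model converges to a single-letter formula, which is a non-convex min-max problem over $d\times d$ matrices. This paper asks whether the formula can be evaluated when $d$ is large, and shows that it can. For every prior and every coupling matrix, $O(\eps^{-5}\log(1/\eps))$ evaluations of the linear Gaussian model determine its value to relative error $\eps$, up to an additive term that is exponentially small in $1/\eps$. The number of evaluations does not depend on $d$. For finitely supported priors, including the stochastic block model with diverging degree, we obtain randomized polynomial-time approximation schemes for the limiting mutual information and for the information-theoretic recovery threshold. The corresponding problem for the R\'enyi divergence of any order other than one is NP-hard.

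The method is a spatially coupled state evolution whose signal strength increases along the chain. A sliding argument in the Loewner order shows that every trajectory is trapped between two translates of a global optimizer. The same argument shows that there is always a greatest phase, and that coexisting phases are totally ordered when the coupling matrix is positive definite.
\end{abstract}

\tableofcontents

\section{Introduction}

For many problems of low-rank matrix estimation, the asymptotic mutual information and minimum mean-squared error (MMSE) are known exactly \cite{barbier:2016,lelarge:2019,miolane:2017,chen:2022}. Reeves \cite{reeves:2020} placed the spiked Wigner, spiked Wishart and multiview models, along with the stochastic block model (SBM) of diverging degree, in a single framework called the matrix tensor product. He proved a formula that expresses the mutual information for an $n\times d$ signal through a linear Gaussian model in dimension $d$.

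A single-letter formula is useful to the extent that numbers can be extracted from it. This one removes the dependence on $n$, but it leaves a non-convex optimization problem in $d(d+1)/2$ variables, which can have exponentially many stationary points. Exhaustive search has a cost that is exponential in $d^2$. The usual substitute is to iterate the stationarity equation from an uninformed and from a fully informed starting point, and this can return the wrong answer (Example~\ref{ex:product}). It is therefore natural to ask whether the reduction to the linear model is also a reduction in the computational sense. For instance, given the parameters of a block model with $k$ communities, can its information-theoretic threshold be found in time polynomial in $k$?

This paper answers both questions affirmatively. The formula can be optimized globally with a number of calls to the linear model that does not depend on $d$.

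The reason is the property that drives the interpolation argument in \cite{reeves:2020}: the maps appearing in the stationarity equation preserve the Loewner order. On a lattice, monotonicity of this kind leads to the theory of submodular optimization. That theory is not available here, because two symmetric matrices have a least upper bound only when they are comparable \cite{kadison:1951}. Our argument does not use lattice operations.

\subsection{The matrix tensor product and its formula}

Let $\bX=(X_1,\dots,X_n)^\top$ be an $n\times d$ signal and let $\bZ=(Z_1,\dots,Z_n)$ be side information. The pairs $(X_i,Z_i)$ are independent copies of a pair $(X_0,Z_0)$ with $\bEx\|X_0\|^4<\infty$. For $(R,S)\in\psd^d\times\psd^{d^2}$ the observations are
\begin{align}
\bY_{R,S}=\Big(\bX R^{1/2}+\bW,\ \ \tfrac{1}{\sqrt n}\bX^{\otimes2}S^{1/2}+\bW'\Big),
\end{align}
where $\bW,\bW'$ are independent standard Gaussian matrices. We call $S$ the coupling matrix. Put
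\begin{align*}
\Sigma=\bEx[X_0X_0^\top],\qquad \cQ=\{Q\in\sym^d:0\preceq Q\preceq\Sigma\}.
\end{align*}
The linear model with matrix $A\in\psd^d$ is $Y_A=A^{1/2}X_0+W_0$, where $W_0$ is an independent standard Gaussian vector. Its mutual information and expected overlap are
\begin{align}
\cI_0(A)=I(X_0;Y_A\mid Z_0),\qquad
\cM(A)=\bEx\big[\bEx[X_0\mid Y_A,Z_0]\,\bEx[X_0\mid Y_A,Z_0]^\top\big].
\end{align}
An \emph{evaluation of the linear model} is the computation of $(\cI_0(A),\cM(A))$ at one matrix $A$.

By \cite[Corollary~1]{reeves:2020}, the function $\cI_n(R,S)=\frac1nI(\bX;\bY_{R,S}\mid\bZ)$ converges pointwise to
\begin{align}
\Ih(R,S)=\min_{Q\in\cQ}\sup_{\tilde R\in\psd^d}\Big\{\cI_0(R+\tilde R)+\frac12\langle S,\Sigma^{\otimes2}-Q^{\otimes2}\rangle-\frac12\langle\tilde R,\Sigma-Q\rangle\Big\}.\label{eq:formula}
\end{align}
Define the self-adjoint linear map $\Phi\colon\sym^d\to\sym^d$ by
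\begin{align}
\langle\Phi(Q),Q'\rangle=\langle S,Q\otimes Q'+Q'\otimes Q\rangle.\label{eq:Phi}
\end{align}
The right-hand side is non-negative for $Q,Q'\succeq0$, so $\Phi$ is order-preserving. The stationarity equation of \eqref{eq:formula} is
\begin{align}
Q=\cM(R+\Phi(Q)).\label{eq:SE}
\end{align}
Iterating its right-hand side gives the state evolution of approximate message passing \cite{rossetti:2023}.

\subsection{Overview of contributions}

The main results are the following.
\begin{itemize}
\item The formula \eqref{eq:formula} can be approximated in relative error with a dimension-free number of evaluations of the linear model (Theorem~\ref{thm:MI}). For finitely supported priors this gives a polynomial-time algorithm (Corollary~\ref{cor:finite}).
\item The optimal solutions of \eqref{eq:SE} always have a greatest element, and they form a chain when $S\succ0$ (Theorem~\ref{thm:phases}). The MMSE matrix can be bracketed in the Loewner order at every point, including phase transitions (Theorem~\ref{thm:MMSE}).
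\item For finitely supported priors, the information-theoretic threshold for weak recovery can be approximated in polynomial time (Theorem~\ref{thm:threshold}).
\end{itemize}
These statements concern the computation of the limits. They do not provide efficient estimators of $\bX$ that attain the limits.

The proofs rest on two ideas.
\begin{itemize}
\item \textbf{Graded coupling.} We couple copies of \eqref{eq:SE} along a line, pin the two ends to $0$ and $\Sigma$, and let the signal strength grow geometrically with the position. A translate of a trajectory then receives a stronger signal than the original. This forces any two trajectories to lie within a short translation of one another after a number of steps that is fixed in advance (Lemma~\ref{lem:slide}).
\item \textbf{Comparison with an optimal profile.} The coupled potential has a global minimizer that is a stationary trajectory. We never compute it, but every computed trajectory is trapped between two of its translates. Since the potential is the sum of an increasing term and a decreasing term, this is enough to transfer its optimality.
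\end{itemize}

\subsection{Related work}

Earlier rigorous evaluations of \eqref{eq:formula} for large $d$ rely on special structure. For signals with i.i.d.\ entries, and under further hypotheses, Barbier, Ko and Rahman \cite{barbier:2026} reduce the spiked Wigner formula to a scalar problem, and Morsi and Rahman \cite{morsi:2026} do the same for symmetric tensors of even order. When the order parameter is a vector and the potential is submodular, one can use continuous submodular minimization \cite{bach:2019,axelrod:2020}, which requires the domain to be a product of chains. We are not aware of a guarantee better than exhaustive search for a general prior and coupling matrix.

The closest work in method is on threshold saturation by spatial coupling \cite{kudekar:2011}. Yedla, Jian, Nguyen and Pfister relate coupled scalar recursions to the minimizer of a potential \cite{yedla:2014}. For smooth recursions on $[0,1]^d$ that are monotone in each coordinate, they show that the coupled system converges to zero when all other fixed points have larger potential. The coupling width they require is proportional to $d$, to a Hessian bound, and to the inverse of the gap \cite[Theorem~1]{yedla:2012}. Chains with opposite boundary conditions appear in \cite{hassani:2012}, uniqueness of scalar profiles is studied in \cite{elkhatib:2019}, and coupling is used to prove the rank-one formula in \cite{barbier:2016}. We borrow the coupled potential from this literature. The comparison of a solution with its own translates is the sliding method of Berestycki and Nirenberg \cite{berestycki:1991}. What is added here is the use of a geometric grading to make sliding quantitative. The resulting bound needs no lattice, no gap and no Hessian bound, and it applies wherever the optimizer lies.

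Concerning the optimizers, Chen and Issa \cite{chen:2025} prove uniqueness at points where the limit is differentiable in $R$. Theorem~\ref{thm:phases} describes what happens at the remaining points. A greatest element also appears in \cite[Lemma~5]{reeves:2020}, for all fixed points of an auxiliary map, whereas ours is greatest among the globally optimal ones. On lattices, statements of this type are due to Topkis \cite{topkis:1978}. The total ordering is reminiscent of Panchenko's synchronization of overlaps in vector spin glasses \cite{panchenko:2018}, which is proved by different means.

\subsection{Notation}

The sets of symmetric and positive semidefinite $d\times d$ matrices are $\sym^d$ and $\psd^d$, and $\preceq$ is the Loewner order. We write $\langle A,B\rangle=\gtr(A^\top B)$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Derivatives on the boundary of $\psd^d$ are one-sided, and logarithms are natural. Running times count arithmetic operations, elementary functions, matrix square roots, and draws of uniform and Gaussian variables.

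\section{Statement of main results}

\subsection{Mutual information}

For $A\in\psd^d$ define
\begin{align}
\cJ(A)=\cI_0(A)-\frac12\langle A-R,\Sigma-\cM(A)\rangle+\frac12\langle S,\Sigma^{\otimes2}-\cM(A)^{\otimes2}\rangle.\label{eq:J}
\end{align}
Computing $\cJ(A)$ takes one evaluation of the linear model, and $\Ih(R,S)=\min_A\cJ(A)$ by Proposition~\ref{prop:alt} below. The task is to find a good $A$.

Let $r$ be a positive multiple of $64$ and set
\begin{align}
m=r^2,\qquad L=r^3,\qquad T=\lceil m(2+\log r)\rceil,\qquad\theta=e^{-1/m},\qquad\lambda_j=e^{j/m^2}.
\end{align}
A \emph{profile} is a sequence $\bQ=(Q_i)_{i\in\mathbb Z}$ in $\cQ$ with $Q_i=0$ for $i\le0$ and $Q_i=\Sigma$ for $i>L$. With $g(Q)=R+\Phi(Q)$, define for all $i,j\in\mathbb Z$
\begin{align}
\bar Q_j=(1-\theta)\sum_{t\ge0}\theta^tQ_{j-t},\qquad
A_i(\bQ)=(1-\theta)\sum_{t\ge0}\theta^t\lambda_{i+t}\,g(\bar Q_{i+t}).\label{eq:fields}
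\end{align}
The parts of these sums beyond the ends of the chain are explicit geometric series. Hence $A_1,\dots,A_L$ are obtained from one forward and one backward pass, with $O(L)$ applications of $\Phi$.

\begin{definition}
\emph{Graded state evolution} starts from any profile and repeats $T$ times the simultaneous update
\begin{align}
Q_i\leftarrow\cM(A_i(\bQ)),\qquad i=1,\dots,L.
\end{align}
Among the $L$ matrices $A_i$ used in the last update, it returns one that minimizes $\cJ$.
\end{definition}

Let $\cE(R,S)=\langle R,\Sigma\rangle+\langle S,\Sigma^{\otimes2}\rangle$ denote the limiting signal energy per row.

\begin{theorem}\label{thm:MI}
Let $0<\eps\le1/2$ and $r=64\lceil1/\eps\rceil$. For every $d$, every distribution of $(X_0,Z_0)$ and every $(R,S)$, graded state evolution uses $O(\eps^{-5}\log(1/\eps))$ evaluations of the linear model, with a universal constant, and returns a matrix $A$ such that
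\begin{align}
\Ih(R,S)\le\cJ(A)\le(1+\eps)\,\Ih(R,S)+e^{-1/\eps}\,\cE(R,S).
\end{align}
In particular, $\cJ(A)-\Ih(R,S)\le\eps\,\cE(R,S)$.
\end{theorem}

When $\Ih>0$, a purely relative error $\eps$ therefore costs a number of evaluations that is polynomial in $1/\eps$ and $\log(\cE/\Ih)$. We do not claim that the exponent $5$ is optimal.

For a general prior, a single evaluation may be expensive. For a prior given as a list of atoms, it can be replaced by a Monte Carlo estimate.

\begin{cor}\label{cor:finite}
Suppose that there is no side information and that $X_0$ takes $k$ given values, of norm at most $\rho$, with given probabilities. There is a randomized algorithm that, with probability at least $1-\beta$, computes $\Ih(R,S)$ to additive error $\eps$ in time polynomial in $d$, $k$, $\rho$, $\|R\|$, $\|S\|$, $1/\eps$ and $\log(1/\beta)$.
\end{cor}

\subsection{Phases and the MMSE matrix}

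A \emph{phase} at $(R,S)$ is a solution $Q$ of \eqref{eq:SE} that is optimal, in the sense that $\cJ(R+\Phi(Q))=\Ih(R,S)$. Several phases coexist at a first-order transition. The next result is proved in Section~\ref{sec:phases}.

\begin{theorem}\label{thm:phases}
At every $(R,S)$ there is a phase $Q^\star(R,S)$ such that $Q\preceq Q^\star(R,S)$ for all phases $Q$. The mapping $(R,S)\mapsto Q^\star(R,S)$ is order-preserving. Moreover, the phases are totally ordered under either of the following conditions:
\begin{enumerate}[(a)]
\item $\Phi(uu^\top)\succ0$ for all $u\ne0$, which holds in particular when $S\succ0$;
\item $R\succ0$, there is no side information, and the support of $X_0$ consists of $d+1$ affinely independent points.
\end{enumerate}
\end{theorem}

An orthogonal symmetry of the model permutes the phases by conjugation, and so preserves their order and their traces. It therefore fixes $Q^\star$. Under (a) or (b) it fixes every phase, so that no phase breaks a symmetry even at a transition.

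The next result locates the MMSE matrix up to a small change in $R$, without assuming that the phase is unique.

\begin{theorem}\label{thm:MMSE}
Let $\delta>0$, and let $0<\eps\le1/2$ satisfy $2\eps\,\cE(R+\delta I,S)\,\|\Phi(I)\|\le\delta^2$. Let $A$ be the output in Theorem~\ref{thm:MI} for the pair $(R+\delta I,S)$, and put $\hat Q=\cM\big(R+\delta I+\Phi(\cM(A))\big)$. Then
\begin{align}
Q^\star(R,S)\preceq\hat Q\preceq Q^\star(R+2\delta I,S).\label{eq:sandwich}
\end{align}
Writing $E_n(R)=\frac1n\sum_i\bEx[\cov(X_i\mid\bY_{R,S},\bZ)]$ for the normalized MMSE matrix, we have for all $u\in\reals^d$
\begin{align}
\limsup_{n\to\infty}u^\top E_n(R+3\delta I)u\le u^\top(\Sigma-\hat Q)u\le\liminf_{n\to\infty}u^\top E_n(R)u.\label{eq:sandwich2}
\end{align}
\end{theorem}

\subsection{Recovery threshold}\label{sec:threshold}

Suppose that $R=0$, that $S\neq0$, that there is no side information, and that $\bEx X_0=0$. After a linear change of variables we may take $\Sigma=I$. We scale $S$ so that the largest eigenvalue of $\Phi$ is one, and consider the coupling matrices $sS$ for $s\ge0$. Define
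\begin{align}
\Delta(s)=s\gtr(S)-2\Ih(0,sS),\qquad s_c=\sup\{s:\Delta(s)=0\}.
\end{align}
By concavity and the I-MMSE relation, $n^{-2}\,\bEx\|\bEx[\bX^{\otimes2}S^{1/2}\mid\bY_{0,sS}]\|_F^2$ tends to zero for $s<s_c$ and stays bounded away from zero for $s>s_c$. Thus $s_c$ is the information-theoretic threshold for weak recovery. The Kesten--Stigum threshold, at which the solution $Q=0$ of \eqref{eq:SE} becomes unstable, is $s=1$. That threshold is given by an eigenvalue, while $s_c$ depends on the whole potential.

\begin{theorem}\label{thm:threshold}
In this setting, suppose that $X_0$ takes $k$ given values, of norm at most $\rho$, with given probabilities. There is a randomized algorithm that, with probability at least $1-\beta$, returns a number in $[s_c,(1+\eps)s_c]$ in time polynomial in $k$, $\rho$, $1/\eps$ and $\log(1/\beta)$.
\end{theorem}

The dimension enters through $d=\bEx\|X_0\|^2\le\rho^2$. The proof is in Section~\ref{sec:gap}.

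\subsection{General bound for order-preserving systems}

All of the preceding results follow from a statement that does not refer to inference.

\begin{definition}\label{def:system}
A pair $(F,G)$ is an \emph{order-preserving system} on $\cQ$ if
\begin{enumerate}[(i)]
\item $F\colon\psd^d\to\reals$ is convex and continuously differentiable, $F(0)=0$, and $f=\nabla F$ is order-preserving with values in $\cQ$;
\item $G\colon\sym^d\to\reals$ is continuously differentiable, and on $\cQ$ its gradient $g=\nabla G$ is order-preserving with values in $\psd^d$.
\end{enumerate}
Its \emph{potential} is the function $U=F^*+H$ on $\cQ$, where
\begin{align}
F^*(Q)=\sup_{A\in\psd^d}\{\langle A,Q\rangle-F(A)\},\qquad H(Q)=G(\Sigma)-G(Q).
\end{align}
We also write $\Um=\min_\cQ U$ and $\ell(Q)=\langle g(\Sigma),\Sigma-Q\rangle$.
\end{definition}

Define $A_i(\bQ)$ by \eqref{eq:fields} with this $g$. To allow for inexact computation, call a profile $\bQ^+$ a \emph{successor} of $\bQ$ if, for $1\le i\le L$,
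\begin{align}
Q_i^+=f(\tilde A_i)\quad\text{for some $\tilde A_i$ with}\quad\theta A_i(\bQ)\preceq\tilde A_i\preceq\theta^{-1}A_i(\bQ).\label{eq:successor}
\end{align}

\begin{theorem}\label{thm:general}
Let $(F,G)$ be an order-preserving system, and let $\bQ$ be obtained from any profile by passing to a successor $T$ times. Then
\begin{align}
\frac1{L-6m}\sum_{3m<i\le L-3m}U(Q_i)\le e^{1/r}\,\frac{r\,\Um+4\ell(0)}{r-6}.\label{eq:gen1}
\end{align}
If in addition $\ell\le2H$ on $\cQ$, then
\begin{align}
\min_{1\le i\le L}U(Q_i)\le\Big(1+\frac{50}r\Big)\Um+3^{-r/32}H(0).\label{eq:gen2}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:sliding}.

\begin{remark}
For $S\in\psd^{d^p}$, the function $G(Q)=\langle R,Q\rangle+\langle S,Q^{\otimes p}\rangle$ satisfies condition (ii). Hence \eqref{eq:gen1} also applies to the formula of Chen, Mourrat and Xia \cite{chen:2022} for tensor products of any order $p$.
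\end{remark}

\section{Properties and examples}

\subsection{Properties of the linear model and the potential}

We use the following known facts; see \cite[Sections~2.1--2.2 and Proposition~4]{reeves:2020} and \cite{reeves:2018}. The functions $\cI_0$ and $\cI_n(\cdot,S)$ are concave and continuously differentiable on $\psd^d$, with gradients $\frac12(\Sigma-\cM)$ and $\frac12E_n$. The map $\cM\colon\psd^d\to\cQ$ is order-preserving. Consequently,
\begin{align}
F(A)=\langle A,\Sigma\rangle-2\cI_0(A),\qquad G(Q)=\langle R,Q\rangle+\langle S,Q^{\otimes2}\rangle\label{eq:FG}
\end{align}
is an order-preserving system with $f=\cM$ and $g=R+\Phi$. If $X_0$ is bounded and there is no side information, then $F$ is twice continuously differentiable on the positive definite matrices, with \cite{payaro:2009,reeves:2018}
\begin{align}
\nabla^2F(A)[B,B']=\bEx\gtr(BC_AB'C_A),\qquad C_A=\cov(X_0\mid Y_A).\label{eq:hessian}
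\end{align}

Now consider any order-preserving system. The function $F^*$ is convex, lower semicontinuous, non-negative and order-preserving, and $F^*(0)=0$. Convexity of $F$ gives
\begin{align}
F^*(f(A))=\langle A,f(A)\rangle-F(A).\label{eq:fenchel}
\end{align}
The function $H$ is non-negative and order-reversing. Since $0\preceq g\preceq g(\Sigma)$ on $\cQ$, integrating along a segment shows that for $Q,Q',Q''\in\cQ$ and $c\ge0$,
\begin{align}
Q-Q'\preceq c\,(\Sigma-Q'')\quad\Longrightarrow\quad H(Q')\le H(Q)+c\,\ell(Q'').\label{eq:lip}
\end{align}

\subsection{Alternative characterization}

Because the supremum defining $F^*$ is over a cone, a minimizer of $U$ need not be a fixed point of $f\circ g$. The next lemma deals with this. It is stated for several matrices so that it also covers profiles.

\begin{lemma}\label{lem:fp}
Let $F$ be as in Definition~\ref{def:system}. Let $\cH\colon\cQ^N\to\reals$ be continuously differentiable, with partial gradients $-A_i(\bQ)\preceq0$. Then $\sum_{i=1}^NF^*(Q_i)+\cH(\bQ)$ attains its minimum. At every minimizer,
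\begin{align}
F^*(Q_i)=\langle A_i(\bQ),Q_i\rangle-F(A_i(\bQ))\quad\text{for all $i$}.\label{eq:attain}
\end{align}
Every minimizer is dominated, in each component, by a minimizer that satisfies $Q_i=f(A_i(\bQ))$ for all $i$.
\end{lemma}

\begin{proof}
The objective is lower semicontinuous and is finite at zero, so its minimizers form a nonempty compact set. Let $\bQ$ be one of them, fix $i$, and put $A=A_i(\bQ)$ and $Q'=f(A)$. Moving $Q_i$ toward $Q'$ and using the convexity of $F^*$ gives
\begin{align*}
0\le F^*(Q')-F^*(Q_i)-\langle A,Q'-Q_i\rangle.
\end{align*}
By \eqref{eq:fenchel} this reads $F^*(Q_i)\le\langle A,Q_i\rangle-F(A)$, which proves \eqref{eq:attain}.

Thus $A$ maximizes $\langle\cdot,Q_i\rangle-F$ over $\psd^d$. The first-order conditions are $Q_i\preceq Q'$ and $\langle A,Q'-Q_i\rangle=0$. Hence replacing $Q_i$ by $Q'$ leaves $F^*$ unchanged and does not increase $\cH$, so it produces another minimizer. Among the minimizers that dominate a given one, any with the largest value of $\sum_i\gtr Q_i$ is therefore a fixed point.
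\end{proof}

\begin{prop}\label{prop:alt}
For the system \eqref{eq:FG}, we have $U(\cM(A))=2\cJ(A)$ for all $A$, and $\Um=2\Ih(R,S)=2\min_A\cJ(A)$. The phases are the solutions of \eqref{eq:SE} that minimize $U$. Furthermore, $H(0)=\cE(R,S)$ and $\ell\le2H$.
\end{prop}

\begin{proof}
The first identity follows from \eqref{eq:fenchel}. The substitution $A=R+\tilde R$ turns \eqref{eq:formula} into
\begin{align*}
2\Ih(R,S)=\min_{Q\in\cQ}U_R(Q),\qquad U_R(Q)=\sup_{A\succeq R}\{\langle A,Q\rangle-F(A)\}+H(Q)\le U(Q).
\end{align*}
Up to a constant, $U_R$ is the potential of the order-preserving system formed by $F(R+\cdot)-F(R)$ and $\langle S,Q^{\otimes2}\rangle$. By Lemma~\ref{lem:fp}, it is minimized at a solution $Q$ of \eqref{eq:SE}. At such a point the supremum defining $F^*(Q)$ is attained at $R+\Phi(Q)\succeq R$, so $U_R(Q)=U(Q)$. This proves the statements about the minimum and the phases. Finally, $H(0)=G(\Sigma)=\cE(R,S)$, and
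\begin{align*}
H(Q)=\big\langle R+\tfrac12\Phi(\Sigma+Q),\Sigma-Q\big\rangle\ge\tfrac12\langle R+\Phi(\Sigma),\Sigma-Q\rangle=\tfrac12\ell(Q).
\end{align*}
\end{proof}

\subsection{Examples}

\begin{example}[Uncoupled models]\label{ex:product}
Take a centered scalar prior with a first-order transition, near which state evolution has three fixed points and the optimal one jumps from the smallest to the largest; see \cite{lesieur:2017} for examples. Let $X_0$ have $d$ independent entries with this prior, and observe each column of $\bX$ in its own spiked Wigner model. Then \eqref{eq:SE} has $3^d$ solutions. If the signal strengths lie on both sides of the transition, the phase is neither the least solution nor the greatest, so it is missed by iterating from $0$ and from $\Sigma$. If two columns are exactly at the transition, there are incomparable phases. Some hypothesis is thus needed for the total ordering in Theorem~\ref{thm:phases}.
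\end{example}

\begin{example}[Stochastic block model]
Consider the degree-balanced SBM with $k$ communities of proportions $\pi_1,\dots,\pi_k$ and diverging average degree. Its asymptotic mutual information is that of a matrix tensor product with $d=k-1$ and $S$ proportional to $\gvec(B)\gvec(B)^\top$, where the symmetric matrix $B$ describes the interactions between communities \cite{reeves:2019}. The vector $X_0$ is centered, has identity covariance, and takes $k$ affinely independent values with squared norms $1/\pi_a-1$. By Theorem~\ref{thm:threshold}, the threshold $s_c$ can be approximated in time polynomial in $1/\min_a\pi_a$ and $1/\eps$ for every $B\neq0$, definite or not. For communities of comparable sizes this is polynomial in $k$. This prior also falls under Theorem~\ref{thm:phases}(b) whenever $R\succ0$.
\end{example}

\begin{example}[R\'enyi divergences]
Without side information, the relative entropy between the laws of $\bY_{0,S}$ and $\bY_{0,0}$, divided by $n$, converges to $\frac12\cE(0,S)-\Ih(0,S)$. Corollary~\ref{cor:finite} computes this limit. One might expect the second moment of the likelihood ratio to be an easier quantity. The following consequence of the Motzkin--Straus theorem, proved in Appendix~\ref{sec:renyi}, shows otherwise.
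\end{example}

\begin{prop}\label{prop:renyi}
Fix $\alpha>0$ with $\alpha\ne1$, and let $D_\alpha$ be the R\'enyi divergence of order $\alpha$. It is NP-hard to approximate $\limsup_n\frac1nD_\alpha(P_{\bY_{0,S}}\|P_{\bY_{0,0}})$ to additive error one, even when $X_0$ is uniform on the standard basis of $\reals^d$ and $S$ is diagonal with integer entries of size $O(d^3)$.
\end{prop}

\section{Proofs of main results}

This section derives Theorem~\ref{thm:MI} and Corollary~\ref{cor:finite} from Theorem~\ref{thm:general}. It then derives Theorem~\ref{thm:MMSE} with the help of Theorem~\ref{thm:phases}.

\subsection{Proof of Theorem~\ref{thm:MI}}

The algorithm makes $LT=O(r^5\log r)$ evaluations. Each update produces a successor for the system \eqref{eq:FG}, and the final profile is $Q_i=\cM(A_i)$. By Proposition~\ref{prop:alt} and \eqref{eq:gen2},
\begin{align*}
\Ih\le\min_i\cJ(A_i)\le(1+50/r)\,\Ih+\tfrac12\,3^{-r/32}\,\cE.
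\end{align*}
The choice of $r$ gives $50/r\le\eps$ and $3^{-r/32}\le e^{-1/\eps}$. The additive bound follows from $\Ih\le\frac12U(0)=\frac12\cE$ and $e^{-1/\eps}\le\eps/2$.

\subsection{Proof of Corollary~\ref{cor:finite}}

Assume that $\rho\ge1$ and $\eps\le1$. Replace $R$ by $R+\tau I$ with $\tau=\eps/\rho^2$. By Proposition~\ref{prop:alt}, this changes $\Ih$ by at most $\frac12\tau\gtr\Sigma\le\eps/2$, and now $g\succeq\tau I$ on $\cQ$. Since $\cE\le\rho^2\|R\|+\rho^4\|S\|$, a polynomially large $r$ makes the additive error in Theorem~\ref{thm:MI} at most $\eps/4$.

Run graded state evolution with each value of $\cM$ replaced by an empirical average over fresh samples. Suppose that all these estimates are accurate to $\zeta$ in spectral norm, where $\zeta\|\Phi(I)\|\le(1-\theta)\tau$. Let $\bQ$ be the profile of exact values of $\cM$ at the matrices queried in some round. The error in the computed value of $g(\bar Q_j)$ lies between $\pm\zeta\Phi(I)$, and hence between $\pm(1-\theta)g(\bar Q_j)$. The matrices queried in the next round therefore lie between $\theta A_i(\bQ)$ and $(2-\theta)A_i(\bQ)\preceq\theta^{-1}A_i(\bQ)$. So the profiles of exact values are successors of one another, and the proof of Theorem~\ref{thm:MI} applies to them. It remains to estimate $\cJ$ to accuracy $\eps/4$ at the $L$ matrices of the last round and to return the smallest estimate.

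We have $\|\Phi(I)\|\le2d\|S\|$ and $1-\theta\ge1/(2m)$. Hence all queried matrices have polynomial norm, and all required accuracies are inverse polynomial. The matrix $\cM(A)$ is the mean of an explicit random matrix of Frobenius norm at most $\rho^2$. If the atoms are $x_a$, with probabilities $\pi_a$, then
\begin{align*}
\cI_0(A)=-\bEx\log\sum_a\pi_a\exp\Big(\langle W_0,A^{1/2}(x_a-X_0)\rangle-\tfrac12\|A^{1/2}(x_a-X_0)\|^2\Big),
\end{align*}
and the logarithm is at most $2\rho\|A\|^{1/2}\|W_0\|+2\rho^2\|A\|$ in absolute value. By Chebyshev's inequality and a union bound, polynomially many samples make all estimates accurate with probability at least $3/4$. The median of $O(\log(2/\beta))$ independent runs has the stated confidence.

\subsection{Proof of Theorem~\ref{thm:MMSE}}

We omit $S$ from the notation. Let $U$ be the potential at $R+\delta I$, let $Q=\cM(A)$, and let $\gamma=2\eps\,\cE(R+\delta I)$, so that $U(Q)\le\Um+\gamma$. For a unit vector $u$, the matrix $Q_\pm=Q^\star(R+\delta I\pm\delta uu^\top)$ minimizes $U\mp\delta\langle uu^\top,\cdot\rangle$. Therefore
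\begin{align*}
\pm\delta\,u^\top(Q-Q_\pm)u\le U(Q)-U(Q_\pm)\le\gamma.
\end{align*}
By Theorem~\ref{thm:phases}, $Q_-\succeq Q^\star(R)$ and $Q_+\preceq Q^\star(R+2\delta I)$. Since $u$ is arbitrary,
\begin{align*}
Q^\star(R)-\tfrac\gamma\delta I\preceq Q\preceq Q^\star(R+2\delta I)+\tfrac\gamma\delta I.
\end{align*}
The assumption on $\eps$ gives $\frac\gamma\delta\Phi(I)\preceq\delta I$, and so
\begin{align*}
R+\Phi(Q^\star(R))\preceq R+\delta I+\Phi(Q)\preceq R+2\delta I+\Phi(Q^\star(R+2\delta I)).
\end{align*}
Applying $\cM$ and using \eqref{eq:SE} proves \eqref{eq:sandwich}.

By Proposition~\ref{prop:alt}, $\Ih$ is a minimum of affine functions of $R$, and $\frac12(\Sigma-Q^\star(R))$ is a supergradient at $R$. For a unit vector $u$ and $t>0$, the concavity and convergence of $\cI_n$ give
\begin{align*}
\liminf_nu^\top E_n(R)u\ge\tfrac2t\big[\Ih(R+tuu^\top)-\Ih(R)\big]\ge u^\top\big(\Sigma-Q^\star(R+tuu^\top)\big)u.
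\end{align*}
As $t\downarrow0$, the matrix $Q^\star(R+tuu^\top)$ decreases to a limit, which is a phase at $R$ by continuity. The limit is thus at most $Q^\star(R)\preceq\hat Q$, which proves the second inequality in \eqref{eq:sandwich2}. For the first, put $R'=R+3\delta I$. Then
\begin{align*}
\limsup_nu^\top E_n(R')u\le\tfrac2\delta\big[\Ih(R')-\Ih(R'-\delta uu^\top)\big]\le u^\top\big(\Sigma-Q^\star(R'-\delta uu^\top)\big)u,
\end{align*}
and $Q^\star(R'-\delta uu^\top)\succeq Q^\star(R+2\delta I)\succeq\hat Q$.

\section{Sliding: Proof of Theorem~\ref{thm:general}}\label{sec:sliding}

\subsection{Contraction of the lag}

For two profiles and an integer $\nu\ge0$, write
\begin{align*}
\bQ\preceq_\nu\bQ'\quad\text{if}\quad Q_i\preceq Q'_j\ \text{ whenever }j\ge i+\nu.
\end{align*}
We call $\nu$ the lag. Because of the boundary values, any two profiles satisfy $\bQ\preceq_L\bQ'$.

\begin{lemma}\label{lem:slide}
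Let $\sigma\ge0$ and $\nu\ge(\sigma+2)m$ be integers. If $\bQ\preceq_{\nu+\sigma}\bQ'$, then any successors satisfy $\bQ^+\preceq_\nu(\bQ')^+$. Consequently, after $T$ steps from any two initial profiles, the relation $\preceq_{3m}$ holds in both directions.
\end{lemma}

\begin{proof}
Let $j=i+h$ with $h\ge\nu$. We must show that $Q_i^+\preceq(Q')^+_j$. If $i\le0$ the left side is $0$, and if $j>L$ the right side is $\Sigma$. So assume that $1\le i\le j\le L$.

The hypothesis gives $Q_t\preceq Q'_{t+h+\sigma}$ for all $t\in\mathbb Z$, and hence $g(\bar Q_t)\preceq g(\bar Q'_{t+h+\sigma})$. Since $\lambda_{t+h+\sigma}=\lambda_{h+\sigma}\lambda_t$ and $\lambda_{h+\sigma}\ge\lambda_\nu\ge\theta^{-\sigma-2}$, it follows that
\begin{align*}
A_{j+\sigma}(\bQ')\succeq\theta^{-\sigma-2}A_i(\bQ).
\end{align*}
Dropping the first $\sigma$ terms of the sum in \eqref{eq:fields} gives $A_j(\bQ')\succeq\theta^\sigma A_{j+\sigma}(\bQ')$. Thus $\theta A_j(\bQ')\succeq\theta^{-1}A_i(\bQ)$. The first claim now follows from \eqref{eq:successor}, because $f$ is order-preserving.

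For the second claim, suppose that the lag lies in $(qm,(q+1)m]$ for an integer $q\ge3$. One step either lowers it by $q-2$ or brings it to $qm$. The number of steps needed to pass from $L=rm$ to $3m$ is therefore at most
\begin{align*}
\sum_{q=3}^{r-1}\Big\lceil\frac m{q-2}\Big\rceil\le r+m(1+\log r)\le T.
\end{align*}
The case $\sigma=0$ shows that the lag $3m$ persists.
\end{proof}

\subsection{An optimal profile}

Define the coupled potential of a profile as
\begin{align}
\sum_{i=1}^LF^*(Q_i)+\cH(\bQ),\qquad\cH(\bQ)=\sum_{j\ge1}\lambda_jH(\bar Q_j).\label{eq:coupled}
\end{align}
For $0\le c\le L$ we have $1\le\lambda_c\le e^{1/r}$ and
\begin{align}
\sum_{t\ge1}\theta^t\lambda_{c+t}=\frac{\lambda_c}{e^{1/m-1/m^2}-1}\le2m\,e^{1/r}.\label{eq:geom}
\end{align}
For $j>L$ we have $\Sigma-\bar Q_j\preceq\theta^{j-L}\Sigma$, so $H(\bar Q_j)\le\theta^{j-L}\ell(0)$ by \eqref{eq:lip}. The series for $\cH$ and its termwise derivatives therefore converge uniformly, and the partial gradient of $\cH$ in $Q_i$ is $-A_i(\bQ)$.

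By Lemma~\ref{lem:fp}, there is a profile $\bP$ that minimizes \eqref{eq:coupled} and is its own successor. This profile is nearly optimal for the uncoupled potential on every long interval.

\begin{lemma}\label{lem:window}
For integers $0\le a<b\le L$ and any minimizer $Q^\circ$ of $U$,
\begin{align}
\sum_{a<i\le b}\big[F^*(P_i)+H(\bar P_i)\big]\le e^{1/r}\Big[(b-a)\,\Um+2m\big(\ell(\bar P_a)+\ell(Q^\circ)\big)\Big].\label{eq:window}
\end{align}
\end{lemma}

\begin{proof}
Let $\bP'$ equal $Q^\circ$ on $(a,b]$ and equal $\bP$ elsewhere. For $j\le a$ we have $\bar P'_j=\bar P_j$. For $a<j\le b$,
\begin{align*}
Q^\circ-\bar P'_j=\theta^{j-a}(Q^\circ-\bar P_a)\preceq\theta^{j-a}(\Sigma-\bar P_a),
\end{align*}
so $H(\bar P'_j)\le H(Q^\circ)+\theta^{j-a}\ell(\bar P_a)$ by \eqref{eq:lip}. For $j>b$,
\begin{align*}
\bar P_j-\bar P'_j=(1-\theta)\sum_{a<i\le b}\theta^{j-i}(P_i-Q^\circ)\preceq\theta^{j-b}(\Sigma-Q^\circ),
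\end{align*}
so $H(\bar P'_j)\le H(\bar P_j)+\theta^{j-b}\ell(Q^\circ)$.

The coupled potential of $\bP$ is finite and is at most that of $\bP'$. Cancelling the terms outside $(a,b]$ and using \eqref{eq:geom} gives
\begin{align*}
\sum_{a<i\le b}\big[F^*(P_i)+\lambda_iH(\bar P_i)\big]\le\sum_{a<i\le b}\big[F^*(Q^\circ)+\lambda_iH(Q^\circ)\big]+2m\,e^{1/r}\big(\ell(\bar P_a)+\ell(Q^\circ)\big).
\end{align*}
The lemma follows because $F^*$ and $H$ are non-negative and $1\le\lambda_i\le e^{1/r}$.
\end{proof}

\subsection{Transfer to the computed profile}

Let $\bQ$ be the profile in Theorem~\ref{thm:general}. Since $\bP$ is its own successor, Lemma~\ref{lem:slide} gives $\bQ\preceq_{3m}\bP$ and $\bP\preceq_{3m}\bQ$. The matrix $\bar P_{i-3m}$ is an average of matrices $P_j$ with $j\le i-3m$. Hence
\begin{align*}
\bar P_{i-3m}\preceq Q_i\preceq P_{i+3m}.
\end{align*}
As $F^*$ preserves the order and $H$ reverses it, $U(Q_i)\le F^*(P_{i+3m})+H(\bar P_{i-3m})$. Summing over $i$ and using non-negativity,
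\begin{align}
\sum_{a+3m<i\le b-3m}U(Q_i)\le\sum_{a<i\le b}\big[F^*(P_i)+H(\bar P_i)\big].\label{eq:transfer}
\end{align}
Taking $a=0$ and $b=L$ in \eqref{eq:window} and \eqref{eq:transfer}, and using $\ell\le\ell(0)$, proves \eqref{eq:gen1}.

\subsection{Bounding the boundary term}

Now assume that $\ell\le2H$, and write $h_i=H(\bar P_i)$. Since $H(Q^\circ)\le\Um$, the right-hand side of \eqref{eq:window} is at most
\begin{align}
e^{1/r}\big[(b-a)\,\Um+4m(h_a+\Um)\big].\label{eq:window2}
\end{align}
Suppose that $a+16m\le L$ and that $h_a\le2\Um+x$ for some $x\ge0$. Take $b=a+16m$ and use $e^{1/r}\le8/7$. Then some $i\in(a,a+16m]$ satisfies
\begin{align*}
h_i\le\frac87\Big(\frac54\Um+\frac14h_a\Big)\le2\Um+\frac x3.
\end{align*}
Start from $h_0=H(0)$ and repeat this step $r/32$ times. We obtain a site $a\le L/2$ with
\begin{align*}
h_a\le2\Um+3^{-r/32}H(0).
\end{align*}
For this $a$ and $b=a+L/2$, the left-hand side of \eqref{eq:transfer} has $m(r-12)/2$ terms. By \eqref{eq:window2},
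\begin{align*}
\min_{1\le i\le L}U(Q_i)\le e^{1/r}\,\frac{(r+24)\,\Um+8\cdot3^{-r/32}H(0)}{r-12}.
\end{align*}
For $r\ge64$, the coefficient of $\Um$ is at most $1+50/r$, and $8e^{1/r}\le r-12$. This proves \eqref{eq:gen2}.

\section{Ordering of phases: Proof of Theorem~\ref{thm:phases}}\label{sec:phases}

\subsection{The greatest minimizer}

\begin{lemma}\label{lem:greatest}
The potential of every order-preserving system has a greatest minimizer, and this minimizer is a fixed point of $f\circ g$. If two systems $(F,G_1)$ and $(F,G_2)$ satisfy $g_1\preceq g_2$ on $\cQ$, then their greatest minimizers are ordered in the same way.
\end{lemma}

\begin{proof}
\emph{Step 1: if $g_1\preceq g_2$, then some minimizers of $U_1$ and $U_2$ satisfy $Q_1\preceq Q_2$.} Run the exact update $T$ times for both systems, from the same profile. By induction, the two profiles are ordered at every site. By \eqref{eq:gen1}, there is a site at which the sum of the two excess potentials is $O(1/r)$. Let $r\to\infty$ along a subsequence, and use the compactness of $\cQ$ and lower semicontinuity.

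\emph{Step 2: if $g_1+2tI\preceq g_2$ for some $t>0$, then all minimizers satisfy $Q_1\preceq Q_2$.} Fix a unit vector $u$. The functions $G_1(Q)+t\,u^\top Qu$ and $G_2(Q)-t\,u^\top Qu$ define order-preserving systems with ordered gradients. By Step 1, there are minimizers $Q_1'\preceq Q_2'$ of $U_1(Q)-t\,u^\top Qu$ and $U_2(Q)+t\,u^\top Qu$, respectively. Comparing their values with those at $Q_1$ and $Q_2$ gives
\begin{align*}
u^\top Q_1u\le u^\top Q_1'u\le u^\top Q_2'u\le u^\top Q_2u.
\end{align*}

\emph{Step 3.} Let $Q_t$ be a minimizer for the system $(F,G_2+t\gtr)$, and let $Q^\star$ be a limit point of $Q_t$ as $t\downarrow0$. Since $U_2(Q_t)\le\min U_2+t\gtr\Sigma$, the matrix $Q^\star$ minimizes $U_2$. By Step 2, it dominates every minimizer of $U_1$ whenever $g_1\preceq g_2$. The case $G_1=G_2$ shows that it is the greatest minimizer of $U_2$. It is a fixed point by Lemma~\ref{lem:fp}.
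\end{proof}

By \eqref{eq:Phi}, the matrix $R+\Phi(Q)$ is order-preserving in $(R,S)$ for each $Q\succeq0$. The first two assertions of Theorem~\ref{thm:phases} thus follow from Lemma~\ref{lem:greatest} and Proposition~\ref{prop:alt}.

\subsection{Total ordering}

Suppose that $Q_1$ and $Q_2$ are incomparable phases, and let
\begin{align*}
\cK=\{Q\in\cQ:Q\succeq Q_1,\ Q\succeq Q_2\}.
\end{align*}
This compact set contains none of $0$, $Q_1$ and $Q_2$. We construct an order-preserving system for which $Q_1$ and $Q_2$ are minimizers and no point of $\cK$ is a minimizer. This contradicts Lemma~\ref{lem:greatest}.

\emph{Condition (a).} By compactness of the sphere and the spectral theorem, there is $c>0$ such that $\Phi(B)\succeq c\gtr(B)I$ for all $B\succeq0$. Choose a smooth, compactly supported function $p\ge0$ on $\sym^d$ that is positive on $\cK$ and vanishes near $0$, $Q_1$ and $Q_2$. The gradient of $p$ is Lipschitz, and $\|B\|_F\le\gtr B$ for $B\succeq0$. Hence $g-t\nabla p$ is order-preserving for small $t>0$. Its value at zero is $R\succeq0$, so $(F,G-tp)$ is an order-preserving system. Its potential is $U+tp$ up to a constant, which has the required properties.

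\emph{Condition (b).} We first show that the Hessian of $F$ is strictly positive in two senses. Let $A\succ0$, let $x_0,\dots,x_d$ be the atoms, and let $w$ be the vector of their posterior probabilities given $Y_A$. The posterior log-odds are an invertible affine function of $Y_A$, so the law of $w$ has full support in the simplex. Moreover,
\begin{align*}
C_A=\sum_{a<b}w_aw_b\,(x_a-x_b)(x_a-x_b)^\top\succ0.
\end{align*}
By \eqref{eq:hessian}, $\nabla^2F(A)[B,B]>0$ for all symmetric $B\ne0$.

Next let $u,v\ne0$. Some pair of atoms is separated by both $u$ and $v$. Indeed, choose $a,b$ with $u^\top x_a\ne u^\top x_b$. If $v^\top x_a=v^\top x_b$, choose a third atom on which $v$ takes a different value; it is separated by $u$ from $x_a$ or from $x_b$. So $u^\top C_Av$ is a nonzero homogeneous polynomial in $w$, and
\begin{align*}
\nabla^2F(A)[uu^\top,vv^\top]=\bEx(u^\top C_Av)^2>0.
\end{align*}
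On each compact set of positive definite matrices there is therefore $c>0$ such that
\begin{align}
\nabla^2F[B,B]\ge c\|B\|_F^2\quad(B\in\sym^d),\qquad
\nabla^2F[B,B']\ge c\gtr(B)\gtr(B')\quad(B,B'\succeq0).\label{eq:strict}
\end{align}

Put $A_i=g(Q_i)$ for $i=1,2$. These matrices are incomparable, because their images $Q_i=f(A_i)$ are. The compact set $g(\cK)$ consists of common upper bounds for $A_1$, $A_2$ and $R$. It thus contains only positive definite matrices, and it contains neither $A_1$ nor $A_2$. Choose a smooth function $p\ge0$ that is positive on $g(\cK)$ and whose support is a compact set of positive definite matrices avoiding $A_1$ and $A_2$.

By \eqref{eq:strict}, for small $t>0$ the function $\tilde F=F-tp$ is convex and has an order-preserving gradient. This gradient agrees with $f$ at zero and outside a bounded set, so its values lie in $\cQ$. Hence $(\tilde F,G)$ is an order-preserving system. We have $\tilde F^*\ge F^*$, with equality at $Q_1$ and $Q_2$ by \eqref{eq:fenchel}. So $Q_1$ and $Q_2$ minimize the new potential, and every minimizer $Q$ of the new potential minimizes $U$ and satisfies $\tilde F^*(Q)=F^*(Q)$. For such $Q$, equation \eqref{eq:attain} gives
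\begin{align*}
\tilde F^*(Q)\ge\langle g(Q),Q\rangle-\tilde F(g(Q))=F^*(Q)+t\,p(g(Q)).
\end{align*}
Thus $p(g(Q))=0$, and $Q\notin\cK$. This completes the proof.

\section{Growth above the threshold: Proof of Theorem~\ref{thm:threshold}}\label{sec:gap}

An additive approximation cannot by itself decide whether $\Delta(s)$ vanishes. We show that $\Delta$ is at least inverse polynomial slightly above $s_c$. By Proposition~\ref{prop:alt},
\begin{align}
\Delta(s)=\max_{Q\in\cQ}\Big\{\frac s2\langle\Phi(Q),Q\rangle-F^*(Q)\Big\}.\label{eq:Delta}
\end{align}
This function is continuous, non-negative and non-decreasing.

\begin{lemma}\label{lem:quad}
In the setting of Section~\ref{sec:threshold}, suppose that $\|X_0\|\le\rho$. For $Q\in\cQ$,
\begin{align}
F^*(Q)\ge\frac12\|Q\|_F^2\max\{\rho^{-4},\,1-\rho^4\gtr Q\},\qquad
F^*(Q)\le\frac{\|Q\|_F^2}{2(1-\|Q\|)}\quad\text{if }\|Q\|<1.
\end{align}
\end{lemma}

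\begin{proof}
The Gaussian bound $\cI_0(A)\le\frac12\log\det(I+A)$ gives $F^*(Q)\le-\log\det(I-Q)-\gtr Q$. Expanding the logarithm proves the upper bound.

For the lower bound, let $A\succ0$ and $\varphi(t)=F(tA)$. We have $\varphi(0)=\varphi'(0)=0$, because $X_0$ is centered. Let $B_t=\bEx[X_0X_0^\top\mid Y_{tA}]$, so that $C_{tA}\preceq B_t\preceq\rho^2I$ and $\bEx B_t=I$. By \eqref{eq:hessian},
\begin{align*}
\varphi''(t)\le\bEx\|A^{1/2}B_tA^{1/2}\|_F^2\le\|A\|_F^2\min\big\{\rho^4,\,1+\bEx\|B_t-I\|_F^2\big\}.
\end{align*}
The norm $\|B_t-I\|_F$ is at most $\rho^2$ times the $L^1$ distance between the posterior and the prior. For $t\le1$, Pinsker's inequality gives $\bEx\|B_t-I\|_F^2\le2\rho^4\cI_0(tA)\le\rho^4\gtr A$. Integrating twice,
\begin{align*}
F(A)\le\tfrac12\|A\|_F^2\min\{\rho^4,\,1+\rho^4\gtr A\}.
\end{align*}
This extends to all $A\succeq0$ by continuity. Now take $A=\rho^{-4}Q$ and $A=Q$ in the definition of $F^*(Q)$.
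\end{proof}

\begin{lemma}\label{lem:gap}
Under the same assumptions, $\rho^{-4}\le s_c\le1$, and for $0<\eps\le1$,
\begin{align}
\Delta\big((1+\eps)^2s_c\big)\ge\gamma\coloneqq\frac{\eps^3}{36\rho^{14}}.
\end{align}
\end{lemma}

\begin{proof}
Since $\langle\Phi(Q),Q\rangle\le\|Q\|_F^2$, Lemma~\ref{lem:quad} gives $\Delta(\rho^{-4})=0$.

Replacing a symmetric matrix $B$ by its absolute value preserves $\|B\|_F$ and does not decrease $\langle\Phi(B),B\rangle$. So there is $B\succeq0$ with $\|B\|_F=\langle\Phi(B),B\rangle=1$. Taking $Q=\eps B/3$ in \eqref{eq:Delta} gives
\begin{align*}
\Delta(1+\eps)\ge\frac{\eps^2}{18}\Big(1+\eps-\frac1{1-\eps/3}\Big)\ge\frac{\eps^3}{36}.
\end{align*}
This shows that $s_c\le1$. As $\rho^2\ge d\ge1$, it also proves the bound when $(1+\eps)s_c\ge1$.

Otherwise, choose $s$ with $s_c<s\le\min\{(1+\eps)^{-1},(1+\eps)s_c\}$, and choose $Q$ with $\frac s2\langle\Phi(Q),Q\rangle>F^*(Q)$. Then $Q\ne0$, and Lemma~\ref{lem:quad} forces $\rho^4\gtr Q>1-s\ge\eps/2$. Using the lemma again,
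\begin{align*}
F^*(Q)\ge\frac{\|Q\|_F^2}{2\rho^4}\ge\frac{(\gtr Q)^2}{2\rho^4d}\ge\frac{\eps^2}{8\rho^{14}}.
\end{align*}
Hence $\Delta((1+\eps)^2s_c)\ge\Delta((1+\eps)s)\ge\eps F^*(Q)\ge\gamma$.
\end{proof}

To prove Theorem~\ref{thm:threshold}, consider the points $s_j=(1+\eps)^j\rho^{-4}$, $j\ge0$, that do not exceed $(1+\eps)^3$. There are $O(\eps^{-1}\log(2\rho))$ of them. Our normalization gives $\|S\|\le\gtr S=\frac12\langle\Phi(I),I\rangle\le d/2$. By Corollary~\ref{cor:finite}, all the values $\Delta(s_j)$ can therefore be estimated to accuracy $\gamma/3$ in polynomial time, with total failure probability at most $\beta$.

Return the first $s_j$ whose estimate exceeds $\gamma/2$. This point has $\Delta(s_j)>0$, so $s_j\ge s_c$. By Lemma~\ref{lem:gap}, it exists and is at most $(1+\eps)^3s_c$. Replacing $\eps$ by $\eps/7$ completes the proof.

\appendix

\section{Hardness for R\'enyi divergences}\label{sec:renyi}

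\begin{proof}[Proof of Proposition~\ref{prop:renyi}]
Take a graph on $d$ vertices with adjacency matrix $(w_{ab})$ and clique number $\omega$. The Motzkin--Straus theorem \cite{motzkin:1965} states that the maximum of $\sum_{a,b}w_{ab}p_ap_b$ over probability vectors $p$ is $1-1/\omega$. Let $S$ be diagonal, with entry $s\,c_{ab}$ in the position indexed by $(a,b)$. Here $c_{ab}=w_{ab}$ if $\alpha>1$, and $c_{ab}=1-w_{ab}$ if $\alpha<1$.

If the rows of a signal $x$ have empirical distribution $p$, then the mean $\mu_x$ of the observations satisfies $\|\mu_x\|^2=ns\sum_{a,b}c_{ab}p_ap_b$. The likelihood ratio is $\Lambda=d^{-n}\sum_x\Lambda_x$, where $\bEx\Lambda_x^\alpha=\exp(\alpha(\alpha-1)\|\mu_x\|^2/2)$ under pure noise. From $d^{-n}\max_x\Lambda_x\le\Lambda\le\max_x\Lambda_x$ we get
\begin{align*}
d^{-\alpha n}\max_x\bEx\Lambda_x^\alpha\le\bEx\Lambda^\alpha\le d^n\max_x\bEx\Lambda_x^\alpha.
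\end{align*}
Recall that $D_\alpha=(\alpha-1)^{-1}\log\bEx\Lambda^\alpha$. It follows that $\limsup_nD_\alpha/n$ is within $\frac{\max\{1,\alpha\}}{|\alpha-1|}\log d$ of
\begin{align*}
\frac{\alpha s}2\Big(1-\frac1\omega\Big)\quad\text{if }\alpha>1,\qquad\qquad\frac{\alpha s}{2\omega}\quad\text{if }\alpha<1.
\end{align*}
Distinct values of $1/\omega$ differ by at least $d^{-2}$. If $s=C_\alpha d^3$ for a large enough integer $C_\alpha$, an approximation with additive error one determines $\omega$.
\end{proof}

\end{document}
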